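\documentclass[oneside,english]{amsart}
\usepackage{times,geometry,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\gK}{g_{\mathrm{KFAC}}}
\newcommand{\qK}{\bar g_{\mathrm{KFAC}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Width-Independent Approximation Guarantee for Scalable Natural Gradient}
\author{Claude}
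\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kronecker-Factored Approximate Curvature (K-FAC) simplifies the Fisher metric using two independence assumptions, both of which are false in nonlinear networks. We prove that they cost only a constant factor. For deep $\tanh$ or logistic networks with Gaussian inputs, or more general noisy and concentrated inputs, the K-FAC and Fisher metrics agree modulo the biases up to a factor which is independent of the widths. This holds at every parameter whose hidden weight matrices have well-conditioned rows and whose units are not saturated, and also near Gaussian initializations of proportional widths. Treating the biases exactly gives a coordinate-free metric equivalent to the Fisher metric in all directions. For networks with wide, nondegenerate outputs, K-FAC itself has this property. Consequently, the exact natural gradient can be computed to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ passes over a sufficiently large sample. The main tool is a dimension-free reverse Poincar\'e inequality for polynomials in the activations of a deep network.
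\end{abstract}

\maketitle

\section{introduction}

Natural gradient descent \cite{Amari} preconditions the gradient by the Fisher metric, which is too large to invert for a modern network. K-FAC \cite{MG} makes the computation tractable. It discards the interactions between layers, and treats the activations and backpropagated derivatives within a layer as independent. The same approximation is used for Laplace posteriors \cite{Ritter} and influence functions \cite{Influence}. Luk and Grosse \cite{LG} showed that it defines a coordinate-free metric, the \emph{K-FAC metric}, which explains why the algorithm shares the affine invariances of natural gradient. Invariance does not tell us whether the two metrics are close, however. Activations and derivatives are functions of the same input, and the great majority of the entries of the Fisher matrix are discarded or altered.

Existing guarantees concern special regimes. Bernacchia, Lengyel and Hennequin \cite{BLH} showed that a Kronecker-factored update recovers the natural gradient in deep \emph{linear} networks. Zhang, Martens and Grosse \cite{ZMG} proved convergence of K-FAC for heavily overparameterized two-layer networks. Karakida and Osawa \cite{KO} showed that, in the infinite-width limit with a fixed training set, K-FAC and natural gradient can produce the same dynamics on the training points. These last two results concern function space, in a regime where the Fisher matrix vanishes in almost all directions. Amari, Karakida and Oizumi \cite{AKO} gave a mean-field argument that the off-block \emph{entries} of the Fisher matrix are small for random weights, and pointed out that this controls neither its quadratic form nor its inverse. On the empirical side, Benzing \cite{Benzing} argued that damped K-FAC is not closely related to natural gradient at all. To our knowledge, no width-independent comparison of the two metrics was known for deep nonlinear networks, even at initialization.

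We prove such a comparison for $\tanh$ and logistic networks of any fixed depth (Theorem~\ref{main}). After passing to the quotient by the biases, the two metrics bound each other up to a constant which does not depend on any width. The weights need not be random. The output dimension and the last weight matrix are arbitrary, and both squared error and cross-entropy are covered. If the output is wide and nondegenerate, as in an autoencoder, no quotient is needed. With a scalar output, K-FAC can be off by a factor proportional to the width, and we remove this defect by treating the biases exactly. In either case we obtain a preconditioner with bounded condition number, so that the \emph{exact} natural gradient becomes scalable.

The proof also explains why the independence assumptions work. Since $\tanh'=1-\tanh^2$, the derivative of the output in any parameter direction is a polynomial in the activations. In this polynomial, the forward and backward signals at a layer involve disjoint sets of variables. We show that polynomials of bounded degree cannot detect much of the dependence between these variables: the variance of a polynomial is comparable to the mean square of its \emph{formal} gradient, in which every activation is varied separately (Theorem~\ref{reverse}). This holds even though every activation is a deterministic function of the input.

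This inequality has qualitative precedents in the algebraic independence of exponentials \cite{Ax}, the identifiability of $\tanh$ networks by analytic continuation \cite{Fefferman,VB}, and the nondegeneracy of their Fisher matrices \cite{Fukumizu}; see also \cite{GT}. Reverse Poincar\'e inequalities for polynomials are classical for Gaussian measures, and related bounds for log-concave measures appear in \cite{Kosov,GM}. Our difficulty is to obtain constants which survive the sum over all neurons, for a measure supported on a curved submanifold.

The result has limits. Its constants come from a compactness argument; they are not explicit, and they depend on the depth. We do not treat ReLU networks or weight sharing. The theorem applies to every point of a training trajectory which satisfies its hypotheses, but we do not prove that training preserves them.

\subsection{Organization of the paper.}~\mbox{}

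Section~\ref{sec:background} defines the metrics and states the main theorem. Section~\ref{sec:poly}, the technical core, proves the reverse Poincar\'e inequality. The main theorem is deduced in Section~\ref{sec:compare}, and its algorithmic consequences in Section~\ref{sec:alg}. The appendix verifies the hypotheses near Gaussian initializations and contains a sampling estimate.

\section{background}\label{sec:background}

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, $|\cdot|_\infty$ for the largest absolute coordinate, and $\|\cdot\|$ for the operator norm. For a random vector or tensor $\xi$, we set $\|\xi\|_p=(\EE|\xi|^p)^{1/p}$ and $\Var\xi=\|\xi-\EE\xi\|_2^2$. Metrics are written as quadratic forms and, as in \cite{LG}, may be degenerate.

\subsection{Algorithmic background}~\mbox{}

\subsubsection{The Fisher metric and the K-FAC metric}~\mbox{}

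Consider a multilayer perceptron of depth $L\ge2$ and widths $n_0,\dots,n_L$:
\[
a_0=x,\qquad z_l=W_la_{l-1}+b_l\quad(1\le l\le L),\qquad a_l=\tanh z_l\quad(1\le l<L).
\]
The output is $z_L$. There are $N=n_0+\dots+n_L$ units and $d$ parameters, where $N\le d\le N^2$. Put
\[
D_l=\diag(1-a_{l,i}^2),\qquad J_{k,l}=\frac{\partial z_k}{\partial z_l}=W_kD_{k-1}\cdots W_{l+1}D_l,\qquad J_{l,l}=I.
\]
A tangent vector $(V,v)$ to the weight space consists of perturbations $V_l$ of $W_l$ and $v_l$ of $b_l$. It changes the pre-activations at the rate
\begin{equation}\label{zdot}
\dot z_k=\sum_{l\le k}J_{k,l}(V_la_{l-1}+v_l).
\end{equation}
Let $H=H(x)$ be the Fisher matrix of the predictive distribution with respect to $z_L$, or any other output metric. Let $G_l=\EE[J_{L,l}^\top HJ_{L,l}]$, with the expectation taken over $x$. The Fisher metric and the K-FAC metric are
\[
g_F(V,v)=\EE[\dot z_L^\top H\dot z_L],\qquad
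\gK(V,v)=\sum_{l=1}^L\EE[(V_la_{l-1}+v_l)^\top G_l(V_la_{l-1}+v_l)].
\]
We denote their matrices by $F$ and $\hat F$. Thus $\hat F$ has the usual diagonal blocks $\EE[\bar a_{l-1}\bar a_{l-1}^\top]\otimes G_l$, where $\bar a=(a,1)$.

\subsubsection{Treating the biases exactly}~\mbox{}

Intrinsically, a tangent vector is a list of affine maps $a\mapsto V_la+v_l$. The constant maps form a subspace $\BB=\{V=0\}$ of dimension at most $N$, which does not depend on any choice of affine bases. A metric $g$ induces the quotient metric
\[
\bar g(V)=\min_v g(V,v).
\]
For K-FAC, taking the quotient simply centers the activations:
\begin{equation}\label{Kquot}
\qK(V)=\sum_{l=1}^L\tr\big(G_lV_l\Cov(a_{l-1})V_l^\top\big).
\end{equation}

\begin{Definition}
The \emph{bias-corrected K-FAC metric} is $g_*=\qK+(g_F-\bar g_F)$.
\end{Definition}

The term in parentheses is the squared Fisher norm of the Fisher-orthogonal projection onto $\BB$. The definition is coordinate-free, so when $g_*$ is nondegenerate its updates are exactly invariant to affine reparameterizations \cite[Theorem 3.1]{LG}. It is also cheap to invert. Split $F$ into weight and bias blocks, and let $\bar K$ be the Kronecker-factored matrix of Eqn.~\ref{Kquot}. The matrix of $g_*$ is obtained from $F$ by replacing $F_{ww}$ with $\bar K+F_{wb}F_{bb}^{-1}F_{bw}$. Its inverse therefore sends $(q_w,q_b)$ to
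\begin{equation}\label{solve}
V=\bar K^{-1}(q_w-F_{wb}F_{bb}^{-1}q_b),\qquad v=F_{bb}^{-1}(q_b-F_{bw}V).
\end{equation}
This takes two Fisher-vector products and inverses of matrices of size at most $N$. It is a two-level preconditioner. Two-level versions of K-FAC with other coarse spaces were studied experimentally in \cite{TKO,Koroko}.

\subsubsection{Approximation properties of K-FAC}~\mbox{}

\begin{Definition}\label{regular}
Let $\kappa\ge1$ and $\rho\ge0$. A network, together with its input distribution, is \emph{$(\kappa,\rho)$-regular} if the following hold.
\begin{itemize}
\item[(R1)] \emph{The input is noisy and concentrated.} It has the law of $x'+\kappa^{-1}\gamma$, where $\gamma$ is standard Gaussian and independent of $x'$. Moreover, $\Var h(x)\le\kappa^2\EE|\nabla h(x)|^2$ for locally Lipschitz $h$.
\item[(R2)] \emph{The hidden weights and mean pre-activations are bounded.} For $l<L$, we have $\|W_l\|\le\kappa$ and $|\EE z_l|_\infty\le\kappa$.
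\item[(R3)] \emph{The hidden units can be addressed separately.} For each $l<L$ there is a constant matrix $U_l$ with $\|U_l\|\le\kappa$ such that $E_l=W_lU_l-I$ has zero diagonal and
\[
\EE\max_{l\le k<L}|J_{k,l}E_le_j|_\infty\le\rho\qquad\text{for every }j\le n_l.
\]
\item[(R4)] \emph{The output metric varies moderately.} It is a finite sum $H(x)=\sum_rh_r(x)c_rc_r^\top$, where the $c_r$ are constant vectors, $h_r>0$, and $\|h_r\|_2\|1/h_r\|_1\le\kappa$.
\end{itemize}
\end{Definition}

\begin{Example}[Inputs]
Condition (R1) holds for a standard Gaussian. By the Gaussian Poincar\'e inequality, it also holds for any Lipschitz image of a Gaussian plus independent isotropic Gaussian noise, with $\kappa$ determined by the Lipschitz constant and the noise level.
\end{Example}

\begin{Example}[Well-conditioned weights]
Suppose $\kappa^{-2}I\preceq W_lW_l^\top\preceq\kappa^2I$ for $l<L$. Then (R3) holds with $\rho=0$, by taking $U_l$ to be the pseudoinverse of $W_l$. This covers \emph{all} well-conditioned weights when $n_0\ge\dots\ge n_{L-1}$, including orthogonal ones.
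\end{Example}

\begin{Example}[Expanding layers]
Let $n_0,\dots,n_{L-1}$ be large and proportional, in any order. Then (R2) and (R3) hold with high probability at a Gaussian initialization, for a fixed $\kappa$ and any $\rho>0$. They persist under arbitrary changes of the weights and mean pre-activations of small constant size, measured in $\|\cdot\|$ and $|\cdot|_\infty$ respectively. See Propositions~\ref{gauss} and~\ref{stable}.
\end{Example}

\begin{Example}[Losses]
Every constant $H$ satisfies (R4), which covers squared error. Suppose instead that $\EE e^{8|z_{L,i}|}\le\kappa$ for all $i$. For Bernoulli outputs, take $c_i=e_i$ and $h_i=p_i(1-p_i)$, which lies between $e^{-|z_{L,i}|}/4$ and $1/4$. For softmax outputs, $H=\sum_{i<j}p_ip_j(e_i-e_j)(e_i-e_j)^\top$. Jensen's inequality and Cauchy--Schwarz give $\EE(n_Lp_i)^{\pm4}\le\kappa$, so (R4) holds for any number of classes.
\end{Example}

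\begin{Theorem}\label{main}
For every $L$ and $\kappa$ there are $\rho>0$ and $C<\infty$ such that every $(\kappa,\rho)$-regular network of depth $L$, whatever its widths, has the following properties.
\begin{enumerate}
\item[(i)] We have
\[
C^{-1}\qK\le\bar g_F\le C\qK\qquad\text{and}\qquad C^{-1}g_*\le g_F\le Cg_*.
\]
\item[(ii)] If $\hat F$ is invertible, all but at most $2N$ of the $d$ eigenvalues of $\hat F^{-1}F$ lie in $[C^{-1},C]$.
\item[(iii)] Suppose also that $\|W_L\|\le\kappa$, that $\kappa^{-1}I\preceq\EE H\preceq\kappa I$, and that every column of $W_2,\dots,W_L$ has norm at least $\kappa^{-1}$. Then
\[
C^{-1}\gK\le g_F\le C\gK.
\]
\end{enumerate}
\end{Theorem}

The conclusions are coordinate-free, so the hypotheses need only hold for one choice of affine bases. In particular the theorem covers logistic networks, which are $\tanh$ networks in other bases. The extra hypotheses in (iii) force the output to be wide, since they imply $n_L\ge\kappa^{-4}n_{L-1}$. Some such condition is necessary (Example~\ref{sharp}).

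\subsection{Mathematical background}~\mbox{}

From now on, $c$ and $C$ denote positive constants which depend only on $L$, $\kappa$ and the degree of any polynomial involved. Further dependence is shown by a subscript. We write $A\asymp B$ if $cB\le A\le CB$.

We need two facts about a complex matrix $Z$ with columns $Z_j$. First,
\begin{equation}\label{schur}
|B_{ij}|\le|Z_{ij}|^2\ \text{ for all }i,j\quad\Longrightarrow\quad\|B\|\le\|Z\|^2.
\end{equation}
This is Schur's test, since all absolute row and column sums of $B$ are at most $\|Z\|^2$. Second, for a tensor $T$ of order $k\ge1$,
\begin{equation}\label{bessel}
\sum_j|T[Z_j,\dots,Z_j]|^2\le|(Z^\top)^{\otimes k}T|^2\le\|Z\|^{2k}|T|^2.
\end{equation}

Let $y=y(x)=(a_0,\dots,a_{L-1})$ collect all the activations. By (R2), the map $x\mapsto y$ is $C$-Lipschitz. Hence (R1) gives, for scalar or vector-valued $\psi$,
\begin{equation}\label{poincare}
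\Var\psi(y)\le C\,\EE|\nabla\psi(y)|^2.
\end{equation}
A Poincar\'e inequality implies exponential tails \cite[Section 4.4]{BGL}, so $y$ has finite moments of all orders.

\section{polynomials in the activations}\label{sec:poly}

\subsection{Formal derivatives}~\mbox{}

A \emph{polynomial} will mean a polynomial $P$ in the coordinates of $y$, regarded as independent variables, with values in a Euclidean space of any dimension. Its gradient in these variables is $\nabla P$, and $\partial_lP$ is the block of $\nabla P$ belonging to $a_l$. Inside expectations, polynomials are evaluated at $y(x)$. Define
\[
|P|_y^2=\sum_{k\ge0}\frac{|\nabla^kP(y)|^2}{k!},\qquad\tn{P}^2=\EE|P|_y^2.
\]

\begin{Lemma}\label{basic}
Assume (R1) and (R2). Let $P$ have degree at most $m$, and let $y=y(x)$.
\begin{enumerate}
\item[(a)] We have $|\nabla P|_y\le\sqrt m\,|P|_y$, and $|AP|_y\le\|A\|\,|P|_y$ for a constant matrix $A$. If $P$ takes values in $\RR^{n_l}$, then $|D_lP|_y\le C|P|_y$.
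\item[(b)] If $P$ and $Q$ are scalar polynomials in disjoint sets of variables, then $|PQ|_y=|P|_y|Q|_y$.
\item[(c)] For $p\ge2$, we have $\|P\|_p\le Cp^m\tn P$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first two claims of (a) are immediate. If $P(y+w)=\sum_\alpha c_\alpha w^\alpha$, then $|P|_y^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. This proves (b). It also shows that multiplying a component of $P$ by a hidden variable $y_i+w_i$, where $|y_i|\le1$, increases its norm by a factor of at most $1+\sqrt{m+1}$. The last claim of (a) follows.

For (c) we iterate the Poincar\'e inequality, in the manner of Adamczak and Wolff \cite{AW}. We may assume that $p\ge4$ is a power of two. Applying Eqn.~\ref{poincare} to $|P|^{p/2}$ and using H\"older's inequality gives
\[
\|P\|_p^p\le\|P\|_{p/2}^p+Cp^2\|P\|_p^{p-2}\|\nabla P\|_p^2.
\]
Thus $\|P\|_p^2\le\|P\|_{p/2}^2+Cp^2\|\nabla P\|_p^2$. Summing over $p,p/2,\dots,4$ yields $\|P\|_p\le\|P\|_2+Cp\|\nabla P\|_p$. Apply this successively to $P,\nabla P,\dots,\nabla^mP$.
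\end{proof}

Backpropagation acts on polynomials through the operators
\begin{equation}\label{X}
X_{L-1}=\partial_{L-1},\qquad X_l=\partial_l+W_{l+1}^\top D_{l+1}X_{l+1}\quad(0\le l<L-1),
\end{equation}
applied to each component. Let $P^{[l]}(a_0,\dots,a_l)$ be the function obtained from $P$ by computing the later activations from $a_l$ with the forward pass. By the chain rule and downward induction on $l$, we have $\nabla_{a_l}P^{[l]}=(X_lP)^{[l]}$. Iterating,
\begin{equation}\label{chain}
\nabla_{a_l}^kP^{[l]}=(X_l^kP)^{[l]}.
\end{equation}
The operator $X_l$ raises degrees by at most $2L$, and $\tn{X_lP}\le C\tn P$ by Lemma~\ref{basic}(a).

The function $x\mapsto P(y(x))$ gives direct access only to $X_0$. Our plan is to recover $X_l$ from powers of $X_{l-1}$, one layer at a time. To do so, we must separate the effect of a neuron's output from the effect of moving its input.

\subsection{A single neuron}~\mbox{}

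The separation is possible because $t$ is unbounded while $\tanh t$ saturates. Fix the rectangle
\[
\Omega=\{s\in\mathbb C:|\operatorname{Re}s|<2,\ |\operatorname{Im}s|<\theta\},\qquad\theta=(2\kappa)^{-L}\pi/8.
\]
Integrals over $\Omega$ are with respect to area.

\begin{Lemma}\label{neuron}
For every integer $q\ge0$ and all $R,\eta>0$, there is an integer $K\ge1$ with the following property. Let $\Phi(t,s)=\sum_{p\ge0}t^p\psi_p(s)$ be holomorphic on $\{|t|<1\}\times\Omega$. Let $z\in[-R,R]$, and put $\varphi(t)=\Phi(t,\tanh(z+t))$ near $t=0$. Then
\[
|\partial_s\Phi(0,\tanh z)|^2\le\eta B_K(\Phi)+K\sum_{k=0}^K|\varphi^{(k)}(0)|^2,\qquad
B_K(\Phi)=\sum_{p\ge0}K^{2\max(p-q,0)}\int_\Omega|\psi_p|^2.
\]
\end{Lemma}

\begin{proof}
Otherwise there is a counterexample $(\Phi_K,z_K)$ for each $K$, which we normalize so that $B_K(\Phi_K)=1$. The coefficients of $\Phi_K$ are bounded in $L^2(\Omega)$, hence uniformly on compact subsets. By Montel's theorem, we may pass to a subsequence along which $z_K\to z$ and the $p$-th coefficient converges locally uniformly to a holomorphic function $\psi_p$, for every $p$. The weights in $B_K$ force $\psi_p=0$ for $p>q$.

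The left side of the violated inequality is at least $\eta$, so $\psi_0'(\tanh z)\ne0$. It is also bounded, so $\varphi_K^{(k)}(0)\to0$ for each fixed $k$. This derivative involves only the coefficients with $p\le k$, so we can pass to the limit. The function
\[
\sum_{p\le q}t^p\psi_p(\tanh(z+t))
\]
therefore vanishes to infinite order at $0$. It is analytic on $\RR$, so it vanishes identically.

Let $\nu$ be the least order of vanishing at $1\in\Omega$ among the nonzero $\psi_p$. Write $\psi_p(s)=(1-s)^\nu(c_p+O(|1-s|))$, where some $c_p\neq0$. Dividing by $(1-\tanh(z+t))^\nu$ gives $\sum_{p\le q}c_pt^p=O(t^qe^{-2t})$ as $t\to+\infty$. A nonzero polynomial cannot tend to zero, so we have a contradiction.
\end{proof}

\subsection{Probing a layer}~\mbox{}

We now show that Lemma~\ref{neuron} can be summed over a layer without losing a factor of the width. Fix an input $x$ and a layer $1\le l<L$. For $j\le n_l$, define modified activations $y^j(t,s)$ as follows. Keep the layers before $l-1$ unchanged, set
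\[
a_{l-1}^j=a_{l-1}+tU_le_j,\qquad z_l^j=z_l+tE_le_j,\qquad a_l^j=\tanh z_l^j+(s-a_{l,j})e_j,
\]
and compute the later layers $z_k^j,a_k^j$ by the forward pass. Since $(E_l)_{jj}=0$, this moves layer $l-1$ while clamping the output of neuron $j$ at $s$. Choosing $s=\tanh(z_{l,j}+t)$ gives the ordinary forward pass from $a_{l-1}^j$.

Call $j$ \emph{$r$-isolated} at $x$ if $|J_{k,l}E_le_j|_\infty\le r$ for all $l\le k<L$. When $E_l=0$, every neuron is isolated.

\begin{Lemma}\label{probe}
For every $T\ge1$ there is $r=r(T,L,\kappa)>0$ such that $y^j$ is holomorphic on $\{|t|<T\}\times\Omega$ whenever $j$ is $r$-isolated. On this domain, the matrix $Y$ with columns $y^j(t,s)-y$, indexed by the $r$-isolated neurons, satisfies
\[
\|Y\|\le C(1+|t|)^{2^L},
\]
where $C$ does not depend on $T$.
\end{Lemma}

\begin{proof}
On the strip $\mathcal S=\{|\operatorname{Im}w|\le\pi/4\}$ we have $|\tanh'|\le2$ and $|\tanh''|\le4$. We first show that the hidden pre-activations stay in $\mathcal S$. At $t=0$, induction on $k$ gives
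\[
|z_k^j(0,s)-z_k^j(0,\operatorname{Re}s)|\le(2\kappa)^{k-l}\theta\le\pi/8.
\]
So the coordinates of $z_k^j(0,s)$ have imaginary parts at most $\pi/8$ in absolute value. Since $|s-a_{l,j}|\le4$, the same Lipschitz bounds show that $\Gamma_k=z_k^j(0,s)-z_k$ satisfies $|\Gamma_k|\le C$.

Put $\Delta_k=z_k^j(t,s)-z_k^j(0,s)$. We claim that, for small enough $r$,
\[
|\Delta_k-tJ_{k,l}E_le_j|\le C_Tr\qquad(l\le k<L).
\]
For $k=l$ the left side is zero. If the claim holds for $k$, then $|\Delta_k|\le C_T$ and $|\Delta_k|_\infty\le C_Tr\le\pi/8$. Hence the coordinates of $z_k^j(t,s)$ lie in $\mathcal S$. If $k+1<L$, then
\[
\Delta_{k+1}=W_{k+1}\big(\tanh(z_k+\Gamma_k+\Delta_k)-\tanh(z_k+\Gamma_k)\big)=W_{k+1}(D_k\Delta_k+w),
\]
where $|w_i|\le4(|\Gamma_{k,i}|+|\Delta_{k,i}|)|\Delta_{k,i}|$. Thus $|w|\le4(|\Gamma_k|+|\Delta_k|)|\Delta_k|_\infty\le C_Tr$, which proves the claim for $k+1$. Holomorphy follows.

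For the norm bound, let $Z_k$ and $A_k$ have columns $z_k^j-z_k$ and $a_k^j-a_k$. Then $\|A_{l-1}\|$ and $\|Z_l\|$ are at most $C|t|$, and $Z_{k+1}=W_{k+1}A_k$ for $k\ge l$. By Taylor's theorem on $\mathcal S$, the entries of $A_k-D_kZ_k$ are bounded by $2|(Z_k)_{ij}|^2$, apart from the clamping term at $k=l$, which has operator norm at most $4$. Eqn.~\ref{schur} now gives
\[
\|A_k\|\le\|Z_k\|+2\|Z_k\|^2+4.
\]
Iterating over the layers proves the lemma.
\end{proof}

\subsection{The reverse Poincar\'e inequality}~\mbox{}

\begin{Theorem}\label{reverse}
For every $L,\kappa,m$ there are $\rho>0$ and $C$ such that, in every $(\kappa,\rho)$-regular network, every polynomial of degree at most $m$ satisfies
\[
\tn P\le C\|P\|_2.
\]
In particular, $\Var P\asymp\|\nabla P\|_2^2\asymp\sum_{k\ge1}\|\nabla^kP\|_2^2$.
\end{Theorem}

\begin{proof}
Consider operators $\mathcal T$ which are defined for every network, act componentwise, raise degrees by a bounded amount, and satisfy $\tn{\mathcal TP}\le C\tn P$. Both $X_l$ and $\nabla$ are of this kind. Call $\mathcal T$ \emph{tame} if, for all $m$ and $\epsilon>0$, there are $C_\epsilon$ and $\rho>0$ such that
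\begin{equation}\label{tame}
\|\mathcal TP\|_2^2\le\epsilon\tn P^2+C_\epsilon\|P\|_2^2
\end{equation}
for all $P$ of degree at most $m$ in all $(\kappa,\rho)$-regular networks. Squared norms add over components, so it suffices to check scalar $P$. A composition $\mathcal T\mathcal T'$ of tame operators is tame: apply Eqn.~\ref{tame} to $\mathcal T'P$, and then bound $\|\mathcal T'P\|_2^2$ with a smaller $\epsilon$. We prove by induction that every $X_l$ is tame.

\emph{The input layer.} Condition on $x'$, and expand $h(\gamma)=P(y(x'+\kappa^{-1}\gamma))$ in Hermite polynomials. If the part of degree $k$ has squared norm $\alpha_k$, then
\[
\EE h^2=\sum_k\alpha_k,\qquad\EE|\nabla h|^2=\sum_kk\alpha_k,\qquad\EE|\nabla^2h|^2=\sum_kk(k-1)\alpha_k.
\]
Use $k\le\epsilon k(k-1)+C_\epsilon$, average over $x'$, and apply Eqn.~\ref{chain}. This gives $\|X_0P\|_2^2\le\epsilon\|X_0^2P\|_2^2+C_\epsilon\|P\|_2^2$. Since $\|X_0^2P\|_2\le C\tn P$, the operator $X_0$ is tame.

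\emph{The inductive step.} Suppose that $X_{l-1}$ is tame, and let $P$ be scalar of degree at most $m$. Set $q=2^Lm$, and let $R,\eta>0$ be parameters to be chosen. Take $K$ from Lemma~\ref{neuron}, and then $r$ from Lemma~\ref{probe} with $T=K+1$. Call $j$ \emph{good} at $x$ if it is $r$-isolated and $|z_{l,j}|\le R$.

For good $j$, put $\Phi_j(t,s)=P(y^j(t,s))-P(y)=\sum_pt^p\psi_{j,p}(s)$. Expanding $P$ about $y$, and using Eqn.~\ref{bessel} and Lemma~\ref{probe}, we get
\[
\sum_{j\text{ good}}|\Phi_j(t,s)|^2\le C(1+|t|)^{2q}|P|_y^2.
\]
By Parseval's identity on the circle $|t|=\tau\le K$,
\[
\sum_{j\text{ good}}\sum_p\tau^{2p}|\psi_{j,p}(s)|^2\le C(1+\tau)^{2q}|P|_y^2.
\]
Use this with $\tau=1$ and $\tau=K$, together with $K^{2\max(p-q,0)}\le1+K^{2p-2q}$. Integrating over $\Omega$ gives
\begin{equation}\label{Bsum}
\sum_{j\text{ good}}B_K(\Phi_j)\le C|P|_y^2,
\end{equation}
where $C$ does not depend on $K$, $R$ or $\eta$.

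We next identify the other terms of Lemma~\ref{neuron}, applied with $z=z_{l,j}$. By Eqn.~\ref{chain}, $\partial_s\Phi_j(0,a_{l,j})=(X_lP)_j(y)$. Also,
\[
\varphi_j(t)=\Phi_j(t,\tanh(z_{l,j}+t))=P^{[l-1]}(a_0,\dots,a_{l-1}+tU_le_j)-P(y).
\]
Thus $\varphi_j(0)=0$ and $\varphi_j^{(k)}(0)=(X_{l-1}^kP)(y)[U_le_j,\dots,U_le_j]$ for $k\ge1$. Sum Lemma~\ref{neuron} over the good neurons, use Eqns.~\ref{bessel} and~\ref{Bsum}, and take expectations:
\begin{equation}\label{good}
\EE\sum_{j\text{ good}}(X_lP)_j^2\le C\eta\tn P^2+K\kappa^{2K}\sum_{k=1}^K\|X_{l-1}^kP\|_2^2.
\end{equation}

By (R1) and (R2), $\EE z_{l,j}^2\le C$. By Markov's inequality and (R3), each $j$ fails to be good with probability at most $\delta=C/R^2+\rho/r$. Cauchy--Schwarz and Lemma~\ref{basic}(c) give
\begin{equation}\label{bad}
\EE\sum_{j\text{ not good}}(X_lP)_j^2\le\sqrt\delta\sum_j\|(X_lP)_j\|_4^2\le C\sqrt\delta\sum_j\tn{(X_lP)_j}^2\le C\sqrt\delta\,\tn P^2.
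\end{equation}

Given $\epsilon$, first choose $\eta$ and $1/R$ small. This fixes $K$ and $r$. Then choose $\rho$ small, so that $C\eta+C\sqrt\delta\le\epsilon/2$. The finitely many operators $X_{l-1}^k$ with $k\le K$ are tame. After decreasing $\rho$ again, the last term of Eqn.~\ref{good} is therefore at most $\frac\epsilon2\tn P^2+C_\epsilon\|P\|_2^2$. Adding Eqns.~\ref{good} and~\ref{bad} shows that $X_l$ is tame.

\emph{Conclusion.} By Eqn.~\ref{X}, $\|\nabla P\|_2\le C\sum_l\|X_lP\|_2$. So $\nabla$ is tame, and so are its powers. For small enough $\rho$ we obtain
\[
\tn P^2=\sum_{k\le m}\frac{\|\nabla^kP\|_2^2}{k!}\le\frac12\tn P^2+C\|P\|_2^2,
\]
which proves the first assertion. For the second, apply the first to $P-\EE P$ and use Eqn.~\ref{poincare}.
\end{proof}

The next corollary is the form of independence which replaces the assumption made by K-FAC.

\begin{Corollary}\label{decouple}
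Let $\rho$ be small enough for Theorem~\ref{reverse} to hold in degree $2m$, and let $P,Q$ have degree at most $m$.
\begin{enumerate}
\item[(a)] We have $\|P\|_p\le Cp^m\|P\|_2$ for $p\ge2$, and $\|P\|_2\le C\|P\|_1$.
\item[(b)] If $P$ and $Q$ are scalar and involve disjoint sets of variables, then $\EE[P^2Q^2]\asymp\EE[P^2]\,\EE[Q^2]$.
\item[(c)] We have $cI\preceq\Cov(a_l)\preceq CI$ for $0\le l<L$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{basic}(c), Theorem~\ref{reverse} and $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. Part (c) is Theorem~\ref{reverse} for linear polynomials. The upper bound in (b) follows from Cauchy--Schwarz and (a).

For the lower bound, fix a small $\tau\in(0,1)$, and let $k\le m$ be the least integer with $\|\nabla^{k+1}P\|_2\le\tau\|\nabla^kP\|_2$. Put $\psi=|\nabla^kP|$. Then $\|\psi\|_2\ge\tau^m\|P\|_2$. By Eqn.~\ref{poincare}, $\Var\psi\le C\tau^2\|\psi\|_2^2\le\|\psi\|_2^2/100$ for a suitable $\tau$. Chebyshev's inequality gives $\psi\ge\|\psi\|_2/2$ with probability at least $3/4$. On this event, $|P|_y\ge c\|P\|_2$. The same holds for $Q$, and both events occur with probability at least $1/2$. By Theorem~\ref{reverse} and Lemma~\ref{basic}(b),
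\[
\|PQ\|_2^2\ge c\tn{PQ}^2=c\,\EE\big[|P|_y^2|Q|_y^2\big]\ge c\|P\|_2^2\|Q\|_2^2.\qedhere
\]
\end{proof}

\section{comparing the k-fac and fisher metrics}\label{sec:compare}

From now on, fix $\rho$ so that Corollary~\ref{decouple} holds with $m=2L$. By Eqn.~\ref{zdot}, $\dot z_k$ is a polynomial of degree at most $2k-1$ in $a_0,\dots,a_{k-1}$. The entries of $J_{k,l}$ are polynomials in $a_l,\dots,a_{k-1}$.

\subsection{Separating the layers}~\mbox{}

\begin{Proposition}\label{separate}
Let $1\le k\le L$, and let $S$ be any constant matrix with $n_k$ columns. For $1\le l<k$, put $\beta_{l,i}=SJ_{k,l+1}W_{l+1}e_i$ and $S_l=\diag_i(\|\beta_{l,i}\|_2)$. Then every tangent vector $(V,v)$ satisfies
\[
\Var(S\dot z_k)\asymp\sum_{l=1}^k\|SJ_{k,l}V_l\|_2^2+\sum_{l=1}^{k-1}\|S_l\dot z_l\|_2^2.
\]
\end{Proposition}

\begin{proof}
Let $P=S\dot z_k$. For $1\le l<k$, Eqn.~\ref{zdot} gives
\[
P=SJ_{k,l+1}(W_{l+1}D_l\dot z_l+V_{l+1}a_l)+(\text{terms not involving }a_l).
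\]
Neither $\dot z_l$ nor $J_{k,l+1}$ involves $a_l$. Hence
\begin{equation}\label{formal}
\frac{\partial P}{\partial a_{l,i}}=SJ_{k,l+1}V_{l+1}e_i-2a_{l,i}\dot z_{l,i}\beta_{l,i},\qquad
\frac{\partial^2P}{\partial a_{l,i}^2}=-2\dot z_{l,i}\beta_{l,i}.
\end{equation}
The only other nonzero first derivatives are $\partial P/\partial a_{0,i}=SJ_{k,1}V_1e_i$. Set
\[
\mathcal Q=\sum_{l=1}^k\|SJ_{k,l}V_l\|_2^2+\sum_{l=1}^{k-1}\sum_i\|\dot z_{l,i}\beta_{l,i}\|_2^2.
\]
Since hidden activations lie in $[-1,1]$, Eqn.~\ref{formal} gives $\|\nabla P\|_2^2\le C\mathcal Q$. It also gives
\[
SJ_{k,l+1}V_{l+1}e_i=\frac{\partial P}{\partial a_{l,i}}-a_{l,i}\frac{\partial^2P}{\partial a_{l,i}^2},
\]
and so $\mathcal Q\le C(\|\nabla P\|_2^2+\|\nabla^2P\|_2^2)$. Theorem~\ref{reverse} now shows that $\Var P\asymp\mathcal Q$. Finally, $\dot z_{l,i}$ involves only layers before $l$, and $\beta_{l,i}$ only layers after $l$. Corollary~\ref{decouple}(b), applied to each component of $\beta_{l,i}$, gives $\|\dot z_{l,i}\beta_{l,i}\|_2\asymp\|\dot z_{l,i}\|_2\|\beta_{l,i}\|_2$.
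\end{proof}

The first sum will be the K-FAC term. The next lemma shows that a suitable choice of biases makes the second sum no larger, up to a constant.

\begin{Lemma}\label{center}
Given $V$, choose $v_1,\dots,v_L$ successively so that $\EE\dot z_l=0$ for all $l$. Then, for all $k$ and $S$,
\[
\|S\dot z_k\|_2^2\le C\sum_{l=1}^k\|SJ_{k,l}V_l\|_2^2.
\]
\end{Lemma}

\begin{proof}
First apply Proposition~\ref{separate} to the tangent vector whose only nonzero part is a perturbation $u$ of $b_j$. For that vector, $\dot z_l=J_{l,j}u$ when $l\ge j$. Since $S_l$ does not depend on the tangent vector, we obtain
\begin{equation}\label{biasonly}
\|S_lJ_{l,j}u\|_2^2\le C\|SJ_{k,j}u\|_2^2\qquad(j\le l<k).
\end{equation}

We now return to $(V,v)$ and argue by induction on $k$, for all $S$ at once. By the choice of $v$, we have $\|S\dot z_k\|_2^2=\Var(S\dot z_k)$. It therefore suffices to bound the second sum in Proposition~\ref{separate}, which is empty if $k=1$. For $l<k$, use the inductive hypothesis with the matrix $S_l$, and then Eqn.~\ref{biasonly} on each column of $V_j$:
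\[
\|S_l\dot z_l\|_2^2\le C\sum_{j\le l}\|S_lJ_{l,j}V_j\|_2^2\le C\sum_{j\le l}\|SJ_{k,j}V_j\|_2^2.\qedhere
\]
\end{proof}

\subsection{Equivalence of the metrics}~\mbox{}

\noindent\textbf{Proof of Theorem~\ref{main}.} We first reduce to a constant output metric. Let $P$ be a scalar polynomial of degree at most $2L$. By Cauchy--Schwarz,
\[
\frac{\|P\|_1^2}{\|1/h_r\|_1}\le\EE[h_rP^2]\le\|h_r\|_2\|P\|_4^2.
\]
By (R4) and Corollary~\ref{decouple}(a), it follows that $\EE[h_rP^2]\asymp\|h_r\|_2\|P\|_2^2$. Choose $S$ with $S^\top S=\sum_r\|h_r\|_2c_rc_r^\top$. Then $\EE[P^\top HP]\asymp\|SP\|_2^2$ for vector-valued $P$ of degree at most $2L$. In particular,
\begin{equation}\label{constH}
g_F(V,v)\asymp\|S\dot z_L\|_2^2,\qquad u^\top G_lu\asymp\|SJ_{L,l}u\|_2^2.
\end{equation}

(i) By Eqns.~\ref{Kquot} and~\ref{constH} and Corollary~\ref{decouple}(c),
\[
\qK(V)\asymp\sum_l\tr(V_l^\top G_lV_l)\asymp\sum_l\|SJ_{L,l}V_l\|_2^2.
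\]
For every $v$, Proposition~\ref{separate} gives $g_F(V,v)\ge c\Var(S\dot z_L)\ge c\,\qK(V)$. For the $v$ of Lemma~\ref{center}, we have $g_F(V,v)\le C\qK(V)$. Hence $\bar g_F\asymp\qK$. Adding the nonnegative form $g_F-\bar g_F$ to both sides gives $g_F\asymp g_*$.

(ii) On the $\gK$-orthogonal complement of $\BB$, we have $\gK=\qK\le C\bar g_F\le Cg_F$. On the $g_F$-orthogonal complement, we have $g_F=\bar g_F\le C\qK\le C\gK$. Both subspaces have codimension at most $N$. By the min-max principle, at most $N$ eigenvalues lie below $C^{-1}$ and at most $N$ lie above $C$.

(iii) Since $G_L=\EE H$, Eqn.~\ref{constH} gives $S^\top S\asymp I$. So Eqn.~\ref{constH} also holds with $S=I$, which we now use. All the weight matrices are bounded, so $G_l\preceq CI$. Suppose that $G_{l+1}\succeq cI$, as is the case for $l+1=L$. Then
\[
(S_l)_{ii}^2\asymp(W_{l+1}e_i)^\top G_{l+1}(W_{l+1}e_i)\ge c.
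\]
Eqn.~\ref{biasonly} with $j=l$ and $k=L$ gives $G_l\succeq cS_l^2\succeq cI$. By downward induction, $G_l\asymp I$ for $l\le L$ and $S_l\succeq cI$ for $l<L$. Proposition~\ref{separate} now yields $g_F\asymp\sum_{l\le L}\|\dot z_l\|_2^2$.

Finally, $\dot z_1=V_1a_0+v_1$, and $\dot z_l-W_lD_{l-1}\dot z_{l-1}=V_la_{l-1}+v_l$ for $l\ge2$. This triangular system and its inverse, Eqn.~\ref{zdot}, both have bounded norm. Therefore
\begin{equation}\label{wide}
g_F(V,v)\asymp\sum_{l=1}^L\|V_la_{l-1}+v_l\|_2^2\asymp\gK(V,v).
\end{equation}
This completes the proof. \qed

\begin{Example}[The biases need correcting]\label{sharp}
Take $L=2$, $x\sim\mathcal N(0,I_n)$, $H=1$ and $z_2=n^{-1/2}\sum_i\tanh x_i$. This network is $(1,0)$-regular. Let $\mu=\EE\tanh'x_1$, and consider $V=0$, $v_1=(1,\dots,1)$, $v_2=-\mu\sqrt n$. Then $g_F=\Var(\tanh'x_1)\le1$, while $\gK\ge v_2^2=\mu^2n$. The two metrics agree on perturbations of $b_2$ alone. So the extreme eigenvalues of $\hat F^{-1}F$ have ratio at least $\mu^2n$, whereas $g_*$ is within a constant factor of $g_F$.
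\end{Example}

\begin{Remark}
The middle expression in Eqn.~\ref{wide} is K-FAC with the factors $G_l$ dropped, which is the undamped form of Benzing's optimizer FOOF \cite{Benzing}. In the setting of (iii), both methods are thus within a constant factor of natural gradient. Resemblance to FOOF is compatible with resemblance to the Fisher metric.
\end{Remark}

\section{scalable exact natural gradient}\label{sec:alg}

In this section the predictive distribution is $\mathcal N(z_L,I)$, so that $H=I$. We work at a parameter $\omega^\circ$ where Theorem~\ref{main} applies and $F$ is invertible.

\subsection{Computing the natural gradient}~\mbox{}

Draw $M$ independent inputs, and sample one target for each from the model. We solve the resulting Fisher system by conjugate gradients, as in Hessian-free optimization \cite{HF}.

\begin{Corollary}\label{solver}
Suppose that one of the following holds.
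\begin{enumerate}
\item[(a)] $M\ge Cd\log^{4L+1}d$, and $F_M$ is the average outer product of the sampled log-likelihood gradients.
\item[(b)] The hypotheses of Theorem~\ref{main}(iii) hold, $M\ge CN\log^{4L+1}N$, and $F_M$ is the Fisher matrix of the sampled inputs, with the targets integrated out.
\end{enumerate}
Then, with probability at least $0.99$, we have $\frac12F\preceq F_M\preceq2F$ and the following holds. For every vector $q$ and every $\epsilon\le1/2$, the natural gradient $F_M^{-1}q$ can be computed to relative error $\epsilon$, in the norm defined by $F_M$, with $O(MN^2\log(1/\epsilon))$ arithmetic operations.
\end{Corollary}

\begin{proof}
By Proposition~\ref{sampling}, with probability at least $0.99$ the matrix $F_M$ and all the sampled Kronecker factors are within a factor $2$ of their expectations. Kronecker products and quotients preserve inequalities between metrics. Hence the first comparison in Theorem~\ref{main}(i) holds for the sampled metrics, and the second follows from it as before. In case (b), the comparison in (iii) carries over as well.

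Precondition with the sampled $g_*$ in case (a), and with the sampled $\gK$ in case (b). The condition number is at most $C$, so conjugate gradients takes $O(\log(1/\epsilon))$ iterations. Forming the Kronecker factors, and in case (a) the bias block, costs $O(MN^2)$. Inverting them costs $O(N^3)$, and $N\le M$. By Eqn.~\ref{solve}, an iteration needs at most three products with $F_M$ and $O(N^3)$ further operations. Each product costs $O(Md)$ by forward and reverse mode differentiation, and $d\le N^2$.
\end{proof}

When $d\asymp N^2$, as for proportional widths, this is the cost of $O(\log(1/\epsilon))$ gradient evaluations on the sample. In case (b) it is $O(N^3)$ up to logarithms, the same order as inverting the Kronecker factors. A direct solution takes on the order of $N^6$ operations.

\subsection{Local convergence}~\mbox{}

\begin{Corollary}
Suppose that the targets are generated by the model at $\omega^\circ$, and let $h$ be the population loss. Let $g=g_*$, or let $g=\gK$ under the hypotheses of Theorem~\ref{main}(iii). With $C$ the constant of that theorem, there is a neighborhood of $\omega^\circ$ in which each update
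\[
\omega\leftarrow\omega-C^{-1}g(\omega)^{-1}dh(\omega)
\]
multiplies the $g(\omega^\circ)$-distance to $\omega^\circ$ by at most $1-1/(2C^2)$.
\end{Corollary}

\begin{proof}
At $\omega^\circ$, the differential of $h$ vanishes and its Hessian is $g_F$. The metric $g$ is continuous and nondegenerate there, so the update has derivative $I-C^{-1}g^{-1}g_F$. This operator is self-adjoint for $g(\omega^\circ)$, and its spectrum lies in $[0,1-C^{-2}]$ by Theorem~\ref{main}.
\end{proof}

The learning rate and the rate of convergence are independent of the widths. The size of the neighborhood may depend on them.

\appendix
\section{appendix}

\subsection{Regularity near Gaussian initializations}~\mbox{}

\begin{Proposition}\label{gauss}
Let $x$ be standard Gaussian, and let $n\le n_0,\dots,n_{L-1}\le\lambda n$. For $l<L$, let $b_l=0$, and let the entries of the $W_l$ be independent $\mathcal N(0,\sigma^2/n_{l-1})$ variables, where $\sigma>0$. There is $\kappa=\kappa(\sigma,\lambda)$ such that, for every $\rho>0$, (R2) and (R3) hold with probability at least $1-Ce^{-cn}$. Here $c$ and $C$ depend on $L,\sigma,\lambda,\rho$.
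\end{Proposition}

\begin{proof}
The hidden pre-activations are odd functions of $x$, so their means vanish. Let $\mathcal E$ be the event that all hidden weight matrices have norm at most $\kappa_0$ and all their rows have norm at least $\sigma/2$. For a suitable $\kappa_0(\sigma,\lambda)$, standard Gaussian estimates give $\Pr(\mathcal E)\ge1-Ce^{-cn}$. If $w_j$ is row $j$ of $W_l$, set $U_le_j=w_j/|w_j|^2$. Then $E_l$ has zero diagonal, and $\|U_l\|\le4\kappa_0/\sigma^2$ on $\mathcal E$.

Fix $x$. Apart from the zero diagonal of $E_l$, coordinate $i$ of $J_{k,l}E_le_j$ is the inner product of row $i$ of $W_k$ with a vector independent of that row. This vector is $U_le_j$ if $k=l$, and $D_{k-1}J_{k-1,l}E_le_j$ if $k>l$. It has norm at most $C$ on $\mathcal E$. Let $\mu(x)$ be the largest absolute value of all these coordinates. The Gaussian tail bound and a union bound give $\Pr(\mathcal E,\ \mu(x)>\rho/2)\le Ce^{-cn}$.

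On $\mathcal E$ we also have $\mu(x)\le C_0$ for every $x$ and some constant $C_0$. By Fubini's theorem and Markov's inequality, outside a set of weights of probability $Ce^{-cn}$, the event $\mathcal E$ holds and $\Pr_x(\mu(x)>\rho/2)\le\rho/(2C_0)$. For these weights, $\EE_x\mu(x)\le\rho$.
\end{proof}

\begin{Proposition}\label{stable}
For all $L,\kappa$ and $\rho>0$ there is $\epsilon>0$ with the following property. Suppose that a network satisfies (R1)--(R3) with constants $(\kappa,\rho/2)$. Then every network with the same input distribution and
\[
\|W_l'-W_l\|\le\epsilon,\qquad|\EE z_l'-\EE z_l|_\infty\le\epsilon\qquad(l<L)
\]
satisfies (R1)--(R3) with constants $(2\kappa,\rho)$.
\end{Proposition}

\begin{proof}
Only (R3) needs proof. Let $o(1)$ denote quantities tending to zero with $\epsilon$, uniformly in the widths. We show by induction on $k<L$ that $\max_i\|z_{k,i}'-z_{k,i}\|_2=o(1)$. Assume this for all layers $l<k$. The entries of $D_l'-D_l$ are bounded and are $o(1)$ in $L^2$, hence also in $L^4$. Let $P$ be a vector polynomial in the original activations, of degree at most $2L$, with $\tn P\le C$. By Lemma~\ref{basic}(c),
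\[
\|(D_l'-D_l)P\|_2^2\le o(1)\sum_i\|P_i\|_4^2=o(1).
\]
Now telescope $J_{k,l}'-J_{k,l}$, or its transpose, with the unprimed factors on the right. Applied to a constant unit vector $u$, these factors produce such a polynomial $P$, by Lemma~\ref{basic}(a). The primed factors have bounded operator norm. Thus, for $l\le k$,
\begin{equation}\label{Jstable}
\|(J_{k,l}'-J_{k,l})u\|_2=o(1),\qquad\|(J_{k,l}'-J_{k,l})^\top u\|_2=o(1).
\end{equation}
Since $\nabla_xz_{k,i}=W_1^\top J_{k,1}^\top e_i$, the Poincar\'e inequality and the assumption on the means complete the induction.

Define $U_l'$ by dividing column $j$ of $U_l$ by $(W_l'U_l)_{jj}=1+O(\epsilon)$. Then $\|U_l'\|\le2\kappa$, the matrix $E_l'$ has zero diagonal, and $|(E_l'-E_l)e_j|=o(1)$. By Eqn.~\ref{Jstable}, the expectation in (R3) is at most $\rho/2+o(1)$.
\end{proof}

\subsection{Sampling the metrics}~\mbox{}

\begin{Proposition}\label{sampling}
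In the setting of Corollary~\ref{solver}, with probability at least $0.99$, the matrix $F_M$ and the sample estimates of all the factors $\EE[\bar a_{l-1}\bar a_{l-1}^\top]$ and $G_l$ are within a factor $2$ of their expectations, in the semidefinite order.
\end{Proposition}

\begin{proof}
The expectations are invertible. For the activations this follows from Corollary~\ref{decouple}(c), and $G_l$ is a principal block of $F$. After whitening, each estimate is therefore an average of $M$ independent copies of a positive semidefinite matrix $Q$ with $\EE Q=I$. We claim that, for unit vectors $u$ and $p\ge2$,
\begin{equation}\label{Qmom}
\|u^\top Qu\|_2\le C,\qquad(\EE\|Q\|^p)^{1/p}\le Cp^{4L}\Lambda,
\end{equation}
where $\Lambda=d$ in case (a) and $\Lambda=N$ in case (b).

For the Kronecker factors, and for $F_M$ in case (a), we have $Q=\xi\xi^\top$ with $\xi$ of dimension at most $\Lambda$. Each marginal $u^\top\xi$ is either a polynomial of degree one, or the inner product of a polynomial of degree at most $2L-1$ with an independent standard Gaussian vector. By Corollary~\ref{decouple}(a), $\|u^\top\xi\|_p\le Cp^{2L}$, which gives Eqn.~\ref{Qmom}.

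For $F_M$ in case (b), $u^\top Qu=|\dot z_L|^2$ for a tangent vector with $g_F(V,v)=1$. By Eqn.~\ref{wide} and Corollary~\ref{decouple}(c), both $|V_l|$ and $|V_l\EE a_{l-1}+v_l|$ are at most $C$. Eqn.~\ref{zdot} then gives $\|Q\|\le C(1+|y-\EE y|^2)$. Since $\EE|y-\EE y|^2\le CN$, Eqn.~\ref{Qmom} follows again from Corollary~\ref{decouple}(a).

We use the following inequality \cite[Theorem I]{Tropp}. For independent centered symmetric matrices $R_i$ of size at most $d$,
\[
\EE\Big\|\sum_iR_i\Big\|\le C\Big(\Big\|\sum_i\EE R_i^2\Big\|\log d\Big)^{1/2}+C\log d\,\Big(\EE\max_i\|R_i\|^2\Big)^{1/2}.
\]
Take $R_i=(Q_i-I)/M$. Since $u^\top Q^2u\le\|Q\|\,u^\top Qu$, Eqn.~\ref{Qmom} gives $\|\EE Q^2\|\le C\Lambda$. Bounding the maximum by the $p$-th moment with $p=2+\log M$, we obtain
\[
\EE\Big\|\frac1M\sum_iQ_i-I\Big\|\le C\sqrt{\frac{\Lambda\log d}{M}}+\frac{C\Lambda\log d\,\log^{4L}M}{M}.
\]
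Recall that $\log N\le\log d\le2\log N$. The right side is smaller than any prescribed constant once the constant in the lower bound on $M$ is large enough. Markov's inequality and a union bound over the $2L+1$ estimates finish the proof.
\end{proof}

\end{document}
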